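\documentclass[conference,a4paper,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\av}[1]{\left\langle #1\right\rangle}

\begin{document}
\title{On the Average Gain of an Arbitrary Subgraph}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a complete graph on $k$ vertices with nonnegative edge weights, the gain of a subgraph is the product of its weights. The average gain of the copies of any graph with $r\le k$ vertices, $m$ edges and maximum degree $\Delta\ge2$ is shown to be at most the $m$-th power of the order-$\Delta$ power mean of the weights, provided that $k\ge200r$ or that $k$ exceeds a (very large) absolute constant. Thus, when all edges share one weight function and $\Delta\ge 2$, Finner's inequality holds without loss for sampling without replacement, apart from finitely many exceptions. Exceptions do occur, and for no graph can the order $\Delta$ be lowered when $k$ is large. A Chernoff bound for quadratic permutation statistics follows under the same conditions.
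\end{abstract}

\section{Introduction}
Comparing sampling with and without replacement is a classical problem in statistics. Hoeffding~\cite{hoeffding} proved that the exponential moments of a sample sum cannot increase when replacement is forbidden. For sums over \emph{pairs} of independent samples, exponential moments are bounded by Finner's generalized H\"older inequality~\cite{finner}, and the corresponding Chernoff bound appears in~\cite{readk}. The only parameter of the dependence structure in these bounds is the largest number of pairs that share a sample.

Such products over pairs of \emph{distinct} samples arise in the identification of distributions. In~\cite{source}, Shahi, Tuninetti and Devroye weight the edges of a complete graph by Bhattacharyya coefficients and bound the probability of each cyclic identification error by the gain of a cycle, i.e., the product of its weights. They then state that the average gain of the cycles of length $r$ is at most the $r$-th power of the quadratic mean of the weights. This bound has no error term, and it allows cycles through every vertex. It is natural to ask whether it is a special property of cycles. Which power mean bounds the average gain of a general graph $F$?

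If the vertices of $F$ were placed independently, Finner's inequality would give the order $\Delta$, the maximum degree of $F$. Conditioning on distinct positions costs a factor that is exponentially large when $F$ is spanning. The Brascamp--Lieb inequality for permutations in~\cite[Sec.~4.2.2]{bclm}, which extends~\cite{cll}, avoids this factor. However, it needs order $2\Delta$ as soon as $F$ has two nonadjacent vertices of degree $\Delta$. Order $\Delta$ is known to suffice in fully symmetric cases. The triangle follows from the eigenvalue bound in~\cite{rivin}. Cliques and complete uniform hypergraphs were recently treated in~\cite{ackw}, and the faces of a simplex in~\cite{snellman}.

Here we show that order $\Delta$ suffices with no symmetry assumption on $F$, as long as $\Delta\ge2$ and the complete graph is large enough. The required size does not depend on $F$. Our proof passes to a dual entropy inequality, as in~\cite{cce}, and applies the chain rule in a random order, as in~\cite{radha}. Each vertex is predicted from at most one earlier vertex, in the spirit of~\cite{chowliu}. Giving each vertex two attempts to find an earlier neighbor collects more mutual information than is needed. This surplus, together with the fact that all edges share the same weights, pays for the absence of replacement.

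{\bf Contributions.} Let $F$ have $r$ vertices and maximum degree $\Delta\ge2$, and let the complete graph have $k\ge r$ vertices.
\begin{enumerate}
\item We bound the average gain of $F$ by the power mean of order $\Delta$ whenever $k\ge\min\{200r,k_0\}$, where $k_0$ is an absolute constant. In this range, the Chernoff bound of~\cite{readk} holds unchanged for the total weight of a random copy of $F$.
\item We show that every smaller order fails for large $k$, that some condition on $k$ is necessary, and that $\Delta=1$ must be excluded.
\item We give a complete proof of the cycle inequality of~\cite{source} for all $k\ge r\ge3$, and extend it to regular edge-transitive Hamiltonian graphs.
\end{enumerate}

\section{Notation}
We write $[1:k]=\{1,\ldots,k\}$, and $S_k$ for its set of permutations. The complete graph $K_k$ on $[1:k]$ has $n_k=\binom k2$ edges. For an edge $e=\{i,j\}$ and $\pi\in S_k$, let $\pi(e)=\{\pi_i,\pi_j\}$. Given weights $a_e\ge0$, a subgraph $F$ has gain $G(F)=\prod_{e\in F}a_e$, and the power mean of order $p>0$ is
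\[
M_p(a)=\Big(\frac1{n_k}\sum_e a_e^p\Big)^{1/p}.
\]
Logarithms are natural, $0^0=1$, and $H(\cdot)$ is Shannon entropy. On a finite set, $\av{f}$ is the uniform average of $f$. A \emph{density} is a function $f\ge0$ with $\av f=1$, and $D(f\|g)=\av{f\log(f/g)}$. The binary divergence is $d(\cdot\|\cdot)$.

\section{Problem formulation}
Let $F\subseteq K_k$ have $r$ vertices, none of them isolated, $m$ edges and maximum degree $\Delta$. Let $\Pi$ be uniform on $S_k$. The average gain of the copies of $F$ in $K_k$ is
\[
\overline G(F)=\EE\prod_{e\in F}a_{\Pi(e)}.
\]
We seek the smallest order $p$ for which
\begin{equation}\label{eq:gain}
\overline G(F)\le M_p(a)^m\qquad\text{for all weights }a\ge0 .
\end{equation}
Constant weights give equality for every $p$.

\begin{theorem}\label{thm:main}
There is an absolute constant $k_0$ such that \eqref{eq:gain} holds with $p=\Delta$ whenever $\Delta\ge2$ and $k\ge\min\{200r,k_0\}$. Conversely, for every $F$ and every $0<p<\Delta$, \eqref{eq:gain} fails for all sufficiently large $k$.
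\end{theorem}

We prove the direct part in a fractional form. Let $\theta=1/N$ for an integer $N\ge2$. Call a family of exponents $\omega_e=\omega_{ij}=\omega_{ji}$, with $\omega_{ii}=0$, \emph{$\theta$-admissible} if
\[
0\le\omega_{ij}\le1-\theta,\qquad w_i:=\sum_j\omega_{ij}\le1\qquad\text{for all }i,j.
\]
Put $V=\{i:w_i>0\}$, $r=|V|$ and $W=\sum_iw_i=2\sum_e\omega_e$.

\begin{theorem}\label{thm:frac}
Let $\omega$ be $\theta$-admissible. If $r\le\theta k/100$, or if $\log k\ge1+(76800/\theta^2)^2$, then for all weights $b\ge0$,
\begin{equation}\label{eq:frac}
\EE\prod_e b_{\Pi(e)}^{\,\omega_e}\le M_1(b)^{W/2}.
\end{equation}
\end{theorem}

To obtain the direct part of Theorem~\ref{thm:main}, take $\theta=1/2$, $b=a^\Delta$, and $\omega_e=1/\Delta$ on $F$ and $0$ elsewhere. This gives $k_0=\lceil\exp(10^{11})\rceil$; we have not tried to optimize it. Some graphs need no condition on $k$.

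\begin{theorem}\label{thm:cycle}
If $F$ is a cycle of length $r\ge3$, or more generally a regular edge-transitive Hamiltonian graph on $r\ge3$ vertices, then \eqref{eq:gain} holds with $p=\Delta$ for every $k\ge r$.
\end{theorem}

The statement for cycles is~\cite[Lemma~1]{source}. The argument there assigns each monomial of $(\sum_ea_e^2)^{r/2}$ to the cycles that contain its edges. For even $r\ge6$, this leaves unassigned the monomials with three edges at one vertex. We therefore give a different proof in the Appendix.

\begin{corollary}
Let $F$ and $k$ be as in the direct part of Theorem~\ref{thm:main}, or as in Theorem~\ref{thm:cycle}. Let $a_e\in[0,1]$ have mean $\delta\in(0,1)$, and put $Z=\frac1m\sum_{e\in F}a_{\Pi(e)}$. Then
\[
\PP[Z\ge\alpha]\le\exp\Big(-\frac m\Delta\,d(\alpha\|\delta)\Big),\qquad\delta\le\alpha\le1,
\]
and the same bound holds for $\PP[Z\le\alpha]$ when $0\le\alpha\le\delta$.
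\end{corollary}
\begin{proof}
For real $t$, apply \eqref{eq:gain} to the weights $\exp(ta_e/\Delta)$. By convexity of the exponential,
\[
\EE\exp(tmZ/\Delta)\le(1-\delta+\delta\exp t)^{m/\Delta}.
\]
Now use Markov's inequality and optimize over $t$.
\end{proof}

For regular $F$, the coefficient $m/\Delta=r/2$ cannot be increased: if $a$ indicates a clique on $\lfloor\sqrt\delta\,k\rfloor$ vertices and $k\to\infty$, its mean tends to $\delta$ and $\PP[Z=1]\to\delta^{r/2}$. For general doubly indexed permutation statistics, see~\cite{zxdh}.

The next three subsections prove Theorem~\ref{thm:frac}. The fourth proves the converse in Theorem~\ref{thm:main}.

\subsection{Reduction to an entropy inequality}
By continuity and homogeneity, assume $b>0$ and $M_1(b)=1$. We must show that
\[
\Lambda(\omega):=\log\EE\prod_eb_{\Pi(e)}^{\,\omega_e}\le0 .
\]
The function $\Lambda$ is convex by H\"older's inequality. Consider the $k\times k$ matrices $Y$, not necessarily symmetric, that vanish where $\omega$ does, have entries in $[0,N-1]$, and have row and column sums at most $N$. They form a polytope containing $N\omega$. Its vertices are integral, because the incidence matrix of a bipartite graph is totally unimodular. Hence $\omega$ is a convex combination of families $(Y+Y^{\mathsf T})/(2N)$ with $Y$ integral. Each of them is $\theta$-admissible and has no larger $r$. The case $\omega=0$ being trivial, we may therefore assume
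\begin{equation}\label{eq:wmin}
V\ne\emptyset,\qquad w_i\ge\theta/2\quad\text{for all }i\in V.
\end{equation}

Let $X=(X_1,\ldots,X_k)$ be the random permutation with $\PP[X=\pi]\propto\prod_eb_{\pi(e)}^{\omega_e}$. It has full support. For distinct $i,j\in[1:k]$, define the nonnegative quantities
\[
D_X=\log k!-H(X),\qquad D_i=\log k-H(X_i),\qquad D_{i|j}=\log(k-1)-H(X_i|X_j).
\]
Also let
\[
J_{ij}=D_{i|j}-D_i=I(X_i;X_j)+\log(1-1/k),\qquad J=\sum_e\omega_eJ_e .
\]
Note that $J_{ij}=J_{ji}$, and that these numbers may be negative. The index $j=0$ will mean no conditioning, so that $D_{i|0}=D_i$.

Independently of $X$, draw an ordered pair $(\xi,\xi')$ with $\PP[(\xi,\xi')=(i,j)]=\omega_{ij}/W$. Let $\beta_i$ be the density of $X_i$ on $[1:k]$. Then $X_\xi$ has density $\beta=\frac1W\sum_iw_i\beta_i$. Put $D_\beta=\log k-H(X_\xi)$ and $\epsilon_i=D(\beta_i\|\beta)$, so that $WD_\beta=\sum_iw_i(D_i-\epsilon_i)$.

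Since $b/(k(k-1))$ is a distribution on ordered pairs of distinct vertices, the definition of $X$ and Gibbs' inequality give
\begin{align*}
\Lambda(\omega)+D_X&=\frac W2\,\EE\log b_{\{X_\xi,X_{\xi'}\}}
\le\frac W2\Big[\log\big(k(k-1)\big)-H(X_\xi,X_{\xi'})\Big]\\
&\le\frac W2\Big[D_\beta+\log(k-1)-H(X_{\xi'}|X_\xi,\xi,\xi')\Big]=:T.
\end{align*}
Expanding the conditional entropy yields
\begin{align}
T&=\frac W2D_\beta+\frac12\sum_iw_iD_i+J\label{eq:T1}\\
&=\sum_iw_iD_i-\frac12\sum_iw_i\epsilon_i+J.\label{eq:T2}
\end{align}
It remains to prove that $T\le D_X$.

For $i\notin L\subset[1:k]$, let $\Phi_i(L)=\log(k-|L|)-H(X_i|X_L)\ge0$. Given an order of $[1:k]$, let $L_i$ be the set of vertices before $i$. The chain rule reads
\begin{equation}\label{eq:chain}
D_X=\sum_i\Phi_i(L_i).
\end{equation}
Let $f_{i|j}$ be the conditional density of $X_i$ given $X_j$ on the set $[1:k]\setminus\{X_j\}$, and let $f_{i|0}=\beta_i$. For $j\in\{0\}\cup[1:k]$ and $i,l\in[1:k]\setminus\{j\}$, define
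\[
\Gamma^j_{il}=\EE\big[f_{i|j}(X_l)-1\big],\qquad
R_{ij}=\begin{cases}\epsilon_i,&j=0,\\ J_{ij}+\epsilon_i+\epsilon_j,&j\ne0.\end{cases}
\]
The following lemma, proved in the Appendix, measures the effect of the positions that are already occupied.

\begin{lemma}\label{lem:step}
Let $k\ge3$ and $\lambda=1/(\log k-1)$. If $i\notin L$, $j\in L\cup\{0\}$ and $s=k-|L|$, then
\begin{equation}\label{eq:step}
\Phi_i(L)\ge D_{i|j}-\frac1s\sum_{l\notin L}\Gamma^j_{il}.
\end{equation}
Moreover, for all $j$ and all $i,l\ne j$, we have $R_{ij}\ge0$ and
\begin{align}
\sum_{l'\in[1:k]\setminus\{j\}}\Gamma^j_{il'}&=0,\label{eq:zero}\\
\Gamma^j_{il}&\ge-2(R_{ij}+R_{lj}),\label{eq:low}\\
|\Gamma^j_{il}|&\le\frac{k\lambda}2\,(D_{i|j}+D_{l|j}).\label{eq:abs}
\end{align}
\end{lemma}

We apply \eqref{eq:step} with $L=L_i$ and a random \emph{parent} $j(i)\in L_i\cup\{0\}$. In every order that we use, the relative order of $V$ is uniformly random.

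{\bf Parent scheme:} Independently of the order, vertex $i$ draws i.i.d.\ indices $U,U'$, each equal to $j\ne 0$ with probability $\omega_{ij}$ and to $0$ with probability $1-w_i$. Its candidate is $U$ if $U\in L_i$. Otherwise it is $U'$ if $U'\in L_i$, and otherwise it is $0$. The candidate equals $j\ne0$ with probability
\[
\omega_{ij}\Big(\frac12+\frac{1-w_i}2+\frac{w_i-\omega_{ij}}6\Big)
\ge\omega_{ij}\Big(\frac12+\frac{1-\omega_{ij}}6\Big)\ge\frac{1+\gamma}2\,\omega_{ij},
\]
where $\gamma=\theta/3\le1/6$. The three terms on the left correspond to $U=j$, $U=0$ and $U\notin\{0,j\}$. Using an independent coin, replace candidate $j$ by $0$ with a probability that depends only on $(i,j)$, chosen so that the resulting parent satisfies
\begin{equation}\label{eq:parent}
\PP[j(i)=j]=\frac{1+\gamma}2\,\omega_{ij}\le\omega_{ij}\qquad(j\ne0).
\end{equation}
Consequently,
\begin{equation}\label{eq:surplus}
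\sum_i\EE\big[D_{i|j(i)}-D_i\big]=(1+\gamma)J,
\end{equation}
and only $i\in V$ contribute to this sum.

\subsection{Upper bound on the average gain: small subgraphs}
Suppose that $r\le\theta k/100$. Put $V$ first, in uniformly random order, and drop the remaining terms of \eqref{eq:chain}. Define
\[
\bar R_j=\frac1r\sum_{l\in V\setminus\{j\}}R_{lj},\qquad
Q_0=\sum_{i\in V}\epsilon_i,\qquad Q_1=\sum_e\omega_eR_e,\qquad Q_2=\sum_{j\in V}\bar R_j,
\]
and $Q=Q_0+Q_1+Q_2$. All these quantities are nonnegative, and $\bar R_0=Q_0/r$.

By \eqref{eq:zero}, the correction term in \eqref{eq:step} equals $+\frac1s\sum_{l\in L\setminus\{j\}}\Gamma^j_{il}$. For $i\in V$ we have $L_i\subset V$ and $s\ge k-r$. Hence \eqref{eq:low} gives, for any parent $j$,
\begin{equation}\label{eq:small}
\Phi_i(L_i)\ge D_{i|j}-\frac{2r}{k-r}\,(R_{ij}+\bar R_j).
\end{equation}
We average this inequality for two choices of parents. In both cases, the vertices with parent $0$ contribute at most $2Q_0$ to $\sum_{i\in V}(R_{ij(i)}+\bar R_{j(i)})$.

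First use the parent scheme. By \eqref{eq:parent} and $w_j\le1$, the nonzero parents contribute at most $2Q_1+Q_2$ in expectation. With \eqref{eq:surplus}, we get
\begin{equation}\label{eq:rule1}
D_X\ge\sum_{i\in V}D_i+(1+\gamma)J-\frac{4r}{k-r}\,Q.
\end{equation}

Next let the parent be the immediately preceding vertex, or $0$ for the first vertex. Now $\PP[j(i)=j]=1/r$ for $j\in V\setminus\{i\}$, so the nonzero parents contribute at most $2Q_2$ in expectation. Summing over ordered pairs in $V$, we also have $\frac1r\sum_{i\ne j}J_{ij}\ge Q_2-2Q_0$. Therefore
\begin{equation}\label{eq:rule2}
D_X\ge\sum_{i\in V}D_i+Q_2-2Q_0-\frac{4r}{k-r}\,Q.
\end{equation}

Combine \eqref{eq:rule1} and \eqref{eq:rule2} with coefficients $1-\eta$ and $\eta=\theta/24$. The number $\gamma'=(1-\eta)(1+\gamma)-1$ lies in $[\theta/4,1/6]$. Subtract \eqref{eq:T2}, and use $w_i\le1$ and $J=Q_1-\sum_iw_i\epsilon_i$, to obtain
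\begin{align*}
D_X-T&\ge\Big(\frac12-\gamma'\Big)\sum_iw_i\epsilon_i+\gamma'Q_1+\eta(Q_2-2Q_0)-\frac{4r}{k-r}\,Q\\
&\ge\frac\theta{12}Q_0+\frac\theta4Q_1+\frac\theta{24}Q_2-\frac{4r}{k-r}\,Q,
\end{align*}
where the second line uses \eqref{eq:wmin}. Since $r\le\theta k/100\le k/200$, we have $4r/(k-r)\le8\theta/199<\theta/24$. Thus $D_X\ge T$.

\subsection{Upper bound on the average gain: large subgraphs}
Suppose now that $r>\theta k/100$ and $\log k\ge1+(76800/\theta^2)^2$. Put $c=\theta^2/1200$. By \eqref{eq:wmin} and the definition of $\lambda$,
\begin{equation}\label{eq:c}
\frac W{6k}\ge c,\qquad64\sqrt\lambda\le c,\qquad\lambda\le\frac14 .
\end{equation}
Order all of $[1:k]$ uniformly at random. For each $i$, the number $s=k-|L_i|$ is then uniform on $[1:k]$. Let $D_i^*$ be the maximum of $D_{i|j}$ over all $j\ne i$, including $j=0$, and let $D_0^*=0$.

We use one observation twice. Condition on an event that fixes $s$ and the parent $j$ of $i$. Suppose that all vertices outside a fixed set $E$ then have the same probability $\rho$ of lying outside $L_i$. By \eqref{eq:zero}, in the conditional probability space,
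\begin{equation}\label{eq:cancel}
\EE\sum_{l\notin L_i}\Gamma^j_{il}=\sum_{l\ne j}\big(\PP[l\notin L_i]-\rho\big)\Gamma^j_{il}\le\sum_{l\in E\setminus\{j\}}|\Gamma^j_{il}| .
\end{equation}

We first derive a crude bound. Fix $j$ with $D_{i|j}=D_i^*$. The event that $s\ge k/2$ and $j\in L_i\cup\{0\}$ has probability at least
\[
\frac1k\sum_{t=0}^{\lfloor k/2\rfloor}\frac t{k-1}\ge\frac18 .
\]
Condition on this event and on $s$, and take $E=\{i,j\}\setminus\{0\}$. By \eqref{eq:step}, \eqref{eq:abs} and \eqref{eq:cancel}, the conditional mean of $\Phi_i(L_i)$ is at least $(1-2\lambda)D_i^*\ge D_i^*/2$. As $\Phi_i\ge0$ always, \eqref{eq:chain} gives
\begin{equation}\label{eq:crude}
\sum_iD_i^*\le16D_X .
\end{equation}

Now use the parent scheme. Condition on $s$, on $U,U'$ and the coin, and on which of $U,U'$ belong to $L_i$. This fixes the parent $j$, and \eqref{eq:cancel} applies with $E=\{i,U,U'\}\setminus\{0\}$. If $s\ge k\sqrt\lambda$, then by \eqref{eq:step} and \eqref{eq:abs} the conditional mean of $\Phi_i(L_i)$ is at least
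\[
D_{i|j}-\frac{\sqrt\lambda}2\big(4D_i^*+D_U^*+D_{U'}^*\big).
\]
The remaining values of $s$ have probability at most $\sqrt\lambda$, and for them we use $\Phi_i(L_i)\ge0\ge D_{i|j}-D_i^*$. Summed over $i$, each of $\EE D_U^*$ and $\EE D_{U'}^*$ gives $\sum_lw_lD_l^*\le\sum_lD_l^*$. The total loss is therefore at most $4\sqrt\lambda\sum_iD_i^*$. Write $A=\sum_{i=1}^kD_i$. From \eqref{eq:chain}, \eqref{eq:surplus}, \eqref{eq:c} and \eqref{eq:crude},
\begin{equation}\label{eq:large1}
A+(1+\gamma)J\le(1+c)D_X .
\end{equation}
The same argument with $U=U'=0$ gives
\begin{equation}\label{eq:large2}
A\le(1+c)D_X ,
\end{equation}
which is a weak form of the entropy subadditivity of Bristiel and Caputo~\cite{bc}. The next lemma, also proved in the Appendix, compensates for the factor $1+c$.

\begin{lemma}\label{lem:vertex}
We have $WD_\beta\le\big(1-\frac W{3k}\big)A$.
\end{lemma}

By \eqref{eq:T1}, Lemma~\ref{lem:vertex} and \eqref{eq:c},
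\[
T\le(1-c)A+J=\frac1{1+\gamma}\big(A+(1+\gamma)J\big)+\Big(\frac\gamma{1+\gamma}-c\Big)A .
\]
The two coefficients on the right are nonnegative and add up to $1-c$. Hence \eqref{eq:large1} and \eqref{eq:large2} give $T\le(1-c^2)D_X\le D_X$. This completes the proof of Theorem~\ref{thm:frac}. \hfill$\square$

\subsection{Lower bounds on the average gain}
Fix $F$ and $0<p<\Delta$. Give weight $k^{1/p}$ to the edges at vertex $1$, and weight $1$ to all other edges. Then $M_p(a)^p\le3$. A given vertex of degree $\Delta$ is sent to vertex $1$ with probability $1/k$, so
\[
\overline G(F)\ge k^{\Delta/p-1}\to\infty\qquad(k\to\infty).
\]
This completes the proof of Theorem~\ref{thm:main}. \hfill$\square$

The following examples show the role of its other assumptions.

\emph{Some condition on $k$ is needed.} Let $F$ consist of $t$ disjoint triangles, let $k=3t$, and let $a$ be the indicator of $F$. Then
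\[
\overline G(F)=\frac{6^t\,t!}{(3t)!},\qquad M_2(a)^m=\Big(\frac2{3t-1}\Big)^{3t/2}.
\]
For $t=2$ these equal $0.1$ and $0.064$. For $t=6$, the first exceeds $5.2\cdot10^{-9}$ and the second is below $4.4\cdot10^{-9}$. So any valid integer $k_0$ is at least $19$.

\emph{Degree one must be excluded.} Let $F$ be a matching with $m\ge2$ edges, and let $k\ge2m$. Let $g$ alternate between $1$ and $-1$ along a $4$-cycle and vanish elsewhere, and put $a=1+tg$ with $|t|\le1$. Since $g$ sums to zero at every vertex, its sum over the edges disjoint from $e$ equals $g_e$. Thus $M_1(a)=1$, whereas
\[
\overline G(F)=1+\binom m2\frac{4t^2}{n_k\binom{k-2}2}+O(t^3)>1
\]
for small $t\ne0$. So order $1$ fails for every $k$. By Theorem~\ref{thm:frac}, each order $p>1$ works for all matchings once $k$ exceeds a constant depending only on $p$.

\emph{The edges must share one weight function.} In Finner's inequality, each edge of $F$ may use its own function. Let $F$ be regular and spanning, and let each $e\in F$ use the indicator of $\{e\}$. The expected product is at least $1/k!$. The product of the order-$\Delta$ means is $n_k^{-k/2}$, which is smaller for large $k$ by Stirling's formula.

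\section{Conclusion}
The quadratic mean in the cycle inequality of~\cite{source} reflects the degree of a cycle. For any graph of maximum degree $\Delta\ge2$, the mean of order $\Delta$ plays the same role when $k\ge\min\{200r,k_0\}$, and no smaller order does so for large $k$. Only finitely many pairs $(F,k)$ can be exceptions. We have not classified them, and we only know that the least valid $k_0$ lies between $19$ and $\lceil\exp(10^{11})\rceil$.

\appendix
We start with two elementary facts.

{\bf Fact 1.} For positive densities $f,g$ on the same finite set,
\[
-\av{(f-1)(g-1)}\le\av{(\sqrt f-\sqrt g)^2}\le D(f\|g).
\]
The first inequality follows from the identity $(u-1)(v-1)+(\sqrt u-\sqrt v)^2=(\sqrt{uv}-1)^2$. The second follows from $\log(f/g)\ge2(1-\sqrt{g/f})$.

{\bf Fact 2.} Let $\phi(u)=u\log u-u+1$, which is convex. By Taylor's formula,
\[
\phi(u)=(u-1)^2\int_0^1\frac{1-t}{1+t(u-1)}\,dt .
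\]
Hence $\phi(u)/(u-1)^2$ is decreasing in $u$, and it lies between $1/(2\max\{1,u\})$ and $1$.

\begin{proof}[Proof of Lemma~\ref{lem:step}]
The vector $X_L$ determines both $f_{i|j}$ and the set $\{X_l:l\notin L\}$. Normalize $f_{i|j}$ to a distribution on this set. Gibbs' inequality gives
\[
H(X_i|X_L)\le-\EE\log\frac{f_{i|j}(X_i)}{\sum_{l\notin L}f_{i|j}(X_l)} .
\]
Since $\EE\log f_{i|j}(X_i)=D_{i|j}$, this says that
\[
\Phi_i(L)\ge D_{i|j}-\EE\log\Big(\frac1s\sum_{l\notin L}f_{i|j}(X_l)\Big),
\]
and \eqref{eq:step} follows from $\log u\le u-1$. The values $X_l$, $l\ne j$, run through the domain of $f_{i|j}$, which proves \eqref{eq:zero}. Conditioning on $X_j$ when $j\ne0$, and averaging over this domain, we also get
\begin{equation}\label{eq:inner}
\Gamma^j_{il}=\EE\av{(f_{i|j}-1)(f_{l|j}-1)} .
\end{equation}

To prove \eqref{eq:low}, let $g_0=\beta$. For $j\ne0$, let $g_j=\frac{k-1}{k-\beta(X_j)}\,\beta$, which is a density on $[1:k]\setminus\{X_j\}$. We claim that
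\begin{equation}\label{eq:kappa}
\EE D(f_{i|j}\|g_j)\le R_{ij}.
\end{equation}
For $j=0$ this is an equality. For $j\ne0$, use $\EE\log\beta(X_i)=D_i-\epsilon_i$ to write
\begin{align*}
\EE D(f_{i|j}\|g_j)&=J_{ij}+\epsilon_i+\EE\log\Big(1-\frac{\beta(X_j)-1}{k-1}\Big)\\
&\le J_{ij}+\epsilon_i-\frac{\av{(\beta_j-1)(\beta-1)}}{k-1}
\le J_{ij}+\epsilon_i+\frac{\epsilon_j}{k-1},
\end{align*}
where the last step is Fact~1. This proves \eqref{eq:kappa}, and in particular $R_{ij}\ge0$. By \eqref{eq:inner}, Fact~1 and \eqref{eq:kappa},
\begin{align*}
-\Gamma^j_{il}&\le\EE\av{\big(\sqrt{f_{i|j}}-\sqrt{f_{l|j}}\big)^2}\\
&\le2\EE\av{\big(\sqrt{f_{i|j}}-\sqrt{g_j}\big)^2}+2\EE\av{\big(\sqrt{f_{l|j}}-\sqrt{g_j}\big)^2}\le2(R_{ij}+R_{lj}).
\end{align*}

Finally, $f_{i|j}\le k$ and $D_{i|j}=\EE\av{\phi(f_{i|j})}$. For $0\le u\le k$, Fact~2 gives
\[
(u-1)^2\le\frac{(k-1)^2}{\phi(k)}\,\phi(u)\le k\lambda\,\phi(u).
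\]
Applying $|xy|\le(x^2+y^2)/2$ in \eqref{eq:inner} now proves \eqref{eq:abs}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:vertex}]
Since $X$ is a permutation, $\sum_i\beta_i\equiv k$. If $W=k$, then $\beta\equiv1$ and $D_\beta=0$. Otherwise let $\beta'=\frac1{k-W}\sum_i(1-w_i)\beta_i$. Then $W\beta+(k-W)\beta'=k$, so
\[
\beta'-1=-\frac W{k-W}(\beta-1),\qquad\max\{1,\beta'\}\le\frac k{k-W}.
\]
By Fact~2, pointwise,
\[
(k-W)\phi(\beta')\ge\frac{W^2}{2k}(\beta-1)^2\ge\frac{W^2}{2k}\phi(\beta).
\]
Convexity of $\phi$ then gives
\[
A=\sum_i\av{\phi(\beta_i)}\ge W\av{\phi(\beta)}+(k-W)\av{\phi(\beta')}\ge\Big(1+\frac W{2k}\Big)WD_\beta .
\]
The lemma follows from $1/(1+x)\le1-2x/3$ for $0\le x\le1/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cycle}]
First let $F$ be a cycle. We average the squared weights over a transposition, a discrete version of the smoothing used for permanents in~\cite{cll}. Among the weights with $M_2(a)=1$ that maximize $\overline G(F)$, choose one that minimizes $\sum_ea_e^4$; this is possible by compactness. Fix vertices $u\ne v$. For each $x\notin\{u,v\}$, replace both $a_{ux}$ and $a_{vx}$ by
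\[
z_x=\sqrt{(a_{ux}^2+a_{vx}^2)/2}.
\]
This preserves $M_2(a)$. We claim that it does not decrease $\overline G(F)$.

Group the cycles of length $r$ by the subgraph that remains after deleting $u$ and $v$. The gain of that subgraph is a common factor within its group, and it is unchanged. There are three kinds of groups.
\begin{enumerate}
\item If $r$ vertices remain, the cycle avoids $u$ and $v$, and nothing changes.
\item If $r-1$ vertices remain, they form a path with ends $x\ne y$. The group has two cycles, whose other factors add up to $a_{ux}a_{uy}+a_{vx}a_{vy}$. By the Cauchy--Schwarz inequality, this is at most its new value $2z_xz_y$.
\item If $r-2$ vertices remain, they form one path $P$ or two paths $P,P'$. Put $\psi(P)=a_{ux}a_{vy}+a_{uy}a_{vx}$ if $P$ has ends $x\ne y$, and $\psi(P)=a_{ux}a_{vx}$ if $P$ is a single vertex $x$. Each path is joined to $u$ at one end and to $v$ at the other, and the choices for different paths are independent. So the other factors add up to $a_{uv}\psi(P)$ or to $\psi(P)\psi(P')$. By the Cauchy--Schwarz inequality, each $\psi$ is at most its new value, which is $2z_xz_y$ or $z_x^2$.
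\end{enumerate}
This proves the claim, so the new weights are also a maximizer. The replacement strictly decreases $\sum_ea_e^4$ unless $a_{ux}=a_{vx}$ for all $x\notin\{u,v\}$. Hence $a$ is invariant under every transposition. It follows that $a\equiv1$, and that the maximum is $1$.

Now let $F$ be regular and edge-transitive, with a Hamilton cycle $C$. Every edge of $F$ lies in $\tau(C)$ for a fraction $r/m=2/\Delta$ of the automorphisms $\tau$ of $F$. So the exponents equal to $1/\Delta$ on $F$ are the average over $\tau$ of the exponents equal to $1/2$ on $\tau(C)$. The cycle case gives \eqref{eq:frac} for each of the latter. Convexity of $\Lambda$ gives it for the former, and taking $b=a^\Delta$ yields \eqref{eq:gain}.
\end{proof}

\end{document}
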